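# How Many Variables Must Be Measured at Once? Treewidth, Hubs, and Size Constrained Learning of Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask when a Gaussian graphical model on $p$ variables can be learned from measurements of at most $r$ variables each, with a number of measurements that does not depend on the condition number. For every graph, we determine the least such $r$ up to a polynomial. For deciding whether a pair is an edge, when edge strengths are bounded below, it is governed by a local version of treewidth. For learning the distribution in total variation, it is governed by treewidth itself. We then show that sparsity does not guarantee that small measurements suffice. For some graphs of maximum degree three, learning the distribution requires $r=\Omega(p)$. After two hubs are added, so does deciding whether the hubs are adjacent, although with one hub the whole graph can be learned with $r=10$. The lower bounds hold for interactive algorithms and use ill-conditioned models. The linear ones are built from quantum LDPC codes over the reals.**

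***Index Terms*—Gaussian graphical models, size constrained measurements, active learning, treewidth, quantum LDPC codes**

## I. Introduction

In many experiments only a few variables can be recorded at the same time. Dasarathy [1] formalized this as graphical model selection from size constrained measurements, where each sample reveals at most $r$ coordinates chosen by the learner. He showed that pairs suffice for bounded-degree graphs under a strong faithfulness condition, and that covering designs reduce the cost for larger $r$. Following [2], he also gave an interactive algorithm for graphs with inhomogeneous degrees. In these results, $r$ affects only the rate.

The guarantees of [1] deteriorate as variables become nearly collinear. With complete samples this can be avoided. Misra, Vuffray and Lokhov [3] learn bounded-degree graphs from $O(\log p)$ samples given only a lower bound $\kappa$ on the edge strengths. For an arbitrary graph, inverting the sample covariance of $O(p/\kappa^2)$ samples works at any condition number. We ask how large the measurements must be for any guarantee of this kind to survive.

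Earlier work treats related questions in other models. Korhonen, Fomin and Parviainen [4] show that, with an exact conditional independence oracle, the necessary size of the conditioning sets is the maximum number of disjoint paths between two vertices. Lugosi et al. [5] count exact covariance queries, and graph quilting [6] studies fixed patterns of unobserved pairs. Scarlett and Cevher [7] give lower bounds for interactive learning without a size constraint. To our knowledge, the measurement size that a given graph requires with noisy samples has not been characterized.

We introduce the *pair width* of a graph. Theorem 1 recovers any unknown graph of pair width at most $k$ with $r=2k-2$, assuming only a lower bound on edge strengths. Theorem 2 gives a converse for every graph, up to a polynomial, and relates the learning of the distribution to treewidth in the same way. Theorem 3 exhibits very sparse graphs for which a constant fraction of all variables must be measured together.

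Pairs determine any fixed model, so our lower bounds are minimax statements over models of unbounded condition number. They are consistent with [1]. Our upper bounds use a number of measurements polynomial in $p$ for fixed $k$ and $\kappa$, and we do not optimize this rate.

## II. Problem Setup and Notation

Let $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$, with $\Omega=\Sigma^{-1}$. The graph of the model has an edge $uv$ when $\Omega_{uv}\ne0$. The *strength* of this edge is $|\Omega_{uv}|/\sqrt{\Omega_{uu}\Omega_{vv}}$. As in [3], a model is *$\kappa$-nondegenerate* if all its edges have strength at least $\kappa$. A symmetric matrix is *supported on* $G$ if its nonzero off-diagonal entries lie on edges of $G$. A *model on $G$* is one whose $\Omega$ is supported on $G$.

An *$r$-constrained algorithm with budget $n$* makes $n$ measurements. In each, it chooses a set $S$ with $|S|\le r$, possibly at random and depending on the past, and observes $X_S$ for a fresh copy of $X$. It therefore collects at most $rn$ scalars.

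**Definition 1** (Measurement thresholds). *Let $r_{ij}(G)$ be the least $r\geq1$ with the following property. For every $\kappa>0$, some $r$-constrained algorithm with a finite budget decides whether $\Omega_{ij}=0$, with probability at least $2/3$, for every $\kappa$-nondegenerate model on $G+ij$.*

*Let $r_{\rm law}(G)$ be the least $r\geq1$ for which some $r$-constrained algorithm with a finite budget estimates every model on $G$ to total variation distance $1/4$, with probability at least $2/3$.*

A *tree decomposition* assigns a bag $B_t\subset[p]$ to each node of a tree, so that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. The treewidth $\operatorname{tw}(G)$ is the least possible maximum bag size, minus one. Merging nested adjacent bags, we may assume that there are at most $p$ bags.

**Definition 2** (Pair width). *Let $\omega_{ij}(G)$ be the least $k$ such that $G+ij$ has a tree decomposition in which every bag containing both $i$ and $j$ has size at most $k$. Let $\omega(G)=\max_{i\ne j}\omega_{ij}(G)$.*

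The other bags may be arbitrarily large. Adding $i$ to every bag of a decomposition of $G$ gives $\omega_{ij}\le\operatorname{tw}(G)+2$. The three bags $N(i)\cup\{i\}$, $N(i)\cup\{i,j\}$ and $[p]\setminus\{i\}$ give $\omega_{ij}\le\deg(i)+2$.

## III. The Case of Small Pair Width

For $B\subset[p]$, let $P_B$ be the inverse of the covariance matrix of $X_B$, padded with zeros to size $p\times p$. It is a Schur complement of $\Omega$, so $0\preceq P_B\preceq\Omega$. From $O(\epsilon^{-2}(|B|+\log(1/\delta)))$ samples of $X_B$, the empirical version satisfies

$$(1-\epsilon)P_B\preceq\widehat P_B\preceq(1+\epsilon)P_B \tag{1}$$

with probability $1-\delta$, whatever $\Sigma$ is [8, Ch. 4]. For a model on $G$ and any tree decomposition of $G$, the junction tree factorization [9] gives

$$\Omega=\sum_{\text{nodes }t}P_{B_t}-\sum_{\text{tree edges }st}P_{B_s\cap B_t}. \tag{2}$$

Fix $i,j$. For $U\subset[p]\setminus\{i,j\}$, put $F(U)=(P_{U\cup\{i,j\}})_{ij}$. The algorithm of [1] searches for a single conditioning set $U$ on which this quantity vanishes. We search instead for an affine combination of conditioning sets.

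Let $\mathcal U$ consist of the sets $U$ of size at most $k-2$. Call $\lambda\in\mathbb R^{\mathcal U}$ *admissible* if $\sum_U\lambda_U=1$ and $\|\lambda\|_1\le2p$.

**Lemma 1.** *For a model on $G$ with $\omega_{ij}(G)\le k$, there is an admissible $\lambda$, depending only on $G,i,j$, such that*

$$\Omega_{ij}=\sum_{U\in\mathcal U}\lambda_UF(U\cup W)\qquad\text{for every }W\subset[p]\setminus\{i,j\}. \tag{3}$$

*Proof:* Take a decomposition as in Definition 2, add $W$ to every bag, and read off the $(i,j)$ entry of (2). Only the nodes and edges of the subtree of bags containing both $i$ and $j$ contribute. There are at most $2p$ of these, and a tree has one more node than it has edges. ∎

**Algorithm 1**

**Input:** $k,\kappa,\delta$, and $m$ sets of size at most $r$ that cover all subsets of $[p]$ of size $2k-2$.

1. Set $\epsilon=\kappa/(20p^2)$. Measure each of the $m$ sets $C\epsilon^{-2}(k\log p+\log(1/\delta))$ times, and form $\widehat P_B$ for all $|B|\le2k-2$.
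2. For each pair $i,j$, let $\widehat s$ be the maximum of $\sqrt{(\widehat P_B)_{ii}(\widehat P_B)_{jj}}$ over these $B$.
3. Declare $ij$ a non-edge if and only if some admissible $\mu$ satisfies
$$\Big|\sum_{U\in\mathcal U}\mu_U\widehat F(U\cup W)\Big|\le4p\epsilon\widehat s\qquad\text{for all }W\in\mathcal U.$$

Step 3 is a linear program of size $p^{O(k)}$. The input family is a covering design of strength $2k-2$, in place of the strength two designs of [1].

**Theorem 1.** *Let $2\le 2k-2\le r\le p$. Suppose that the model is $\kappa$-nondegenerate and that its unknown graph $G$ has $\omega(G)\le k$. Then Algorithm 1 recovers $G$ with probability at least $1-\delta$, using*

$$O\big(m\,p^4\kappa^{-2}(k\log p+\log(1/\delta))\big)$$

*non-interactive measurements.*

*Proof:* By a union bound, (1) holds for all $|B|\le2k-2$ with probability $1-\delta$. Let $s$ be the population version of $\widehat s$. Then $s\le\sqrt{\Omega_{ii}\Omega_{jj}}$ and $s/2\le\widehat s\le3s/2$, and every $\widehat F$ that we use has error at most $\epsilon s$.

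If $\Omega_{ij}=0$, the vector $\lambda$ of Lemma 1 is feasible, because $2p\epsilon s\le4p\epsilon\widehat s$.

Conversely, suppose that $\mu$ is feasible. Then $|\sum_U\mu_UF(U\cup W)|\le8p\epsilon s$ for all $W\in\mathcal U$. Applying (3) with the roles of $U$ and $W$ exchanged gives

$$|\Omega_{ij}|=\Big|\sum_W\lambda_W\sum_U\mu_UF(U\cup W)\Big|\le16p^2\epsilon s<\kappa\sqrt{\Omega_{ii}\Omega_{jj}}.$$

Hence $\Omega_{ij}=0$. ∎

For example, $K_{2,p-2}$ has pair width at most four, so $r=6$ suffices. Conditional independence tests alone would have to condition on $p-2$ variables [4].

## IV. Models That Small Measurements Cannot Tell Apart

All our lower bounds come from the following algebraic object.

**Definition 3** (Opaque pair). *Let $A\succeq0$ be supported on $G$, with kernel $K$, and let $D$ be diagonal. Suppose that $z^\top Dz$ is nonnegative on $K$ and not identically zero there. Let $K_0$ be the subspace of $K$ on which it vanishes. We call $(A,D)$ an $r$-opaque pair on $G$ if, for every $z\in K$ and $|S|\le r$, some $z'\in K_0$ has $z'_S=z_S$.*

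The associated models have very large fluctuations along $K_0$. These mask, from any $r$ coordinates, the smaller fluctuations along the rest of $K$.

In this section $\epsilon\to0$, and implied constants may depend on everything else. We write $M\approx M'$ when two matrices agree up to factors $1\pm O(\epsilon^{1/4})$ in the semidefinite order.

**Lemma 2.** *If $G$ has an $r$-opaque pair, then $r_{\rm law}(G)>r$.*

*Proof:* Let $\Pi,\Pi_0,\Pi_1$ be the orthogonal projections onto $K$, $K_0$ and $K_1=K\cap K_0^\perp$. The matrix $Q=\Pi D\Pi$ is positive semidefinite with range $K_1$. For fixed $t>0$, put

$$\Theta_t=A+t\epsilon D+\epsilon^{3/2}I,\qquad\widetilde\Theta_t=A+t\epsilon Q+\epsilon^{3/2}I.$$

Write $z_\perp=z-\Pi z$. Then $|z^\top(D-Q)z|\le2\|D\|\|z\|\|z_\perp\|$, whereas

$$z^\top\widetilde\Theta_tz\ge c\|z_\perp\|^2+\epsilon^{3/2}\|z\|^2\ge2\sqrt c\,\epsilon^{3/4}\|z\|\|z_\perp\|.$$

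Hence $\Theta_t\approx\widetilde\Theta_t$. In particular, $\Theta_t$ is a model on $G$ for small $\epsilon$.

The matrix $\widetilde\Sigma_t=\widetilde\Theta_t^{-1}$ is block diagonal on $K^\perp\oplus K_1\oplus K_0$. Its blocks are

$$(A+\epsilon^{3/2}I)^{-1},\qquad(t\epsilon Q+\epsilon^{3/2}I)^{-1},\qquad\epsilon^{-3/2}I.$$

Let $z$ be supported on a set $S$ with $|S|\le r$. By opacity, $\Pi_0z=0$ implies $\Pi z=0$. Both maps are linear and there are finitely many $S$, so $\|\Pi_1z\|\le C\|\Pi_0z\|$. Therefore

$$(\Pi_1z)^\top\widetilde\Sigma_t(\Pi_1z)=O(\epsilon^{1/2})\,z^\top\widetilde\Sigma_tz. \tag{4}$$

Only the $K_1$ block depends on $t$. So, for fixed $\tau$, the covariance matrices of $X_S$ under $\Theta_1$ and $\Theta_\tau$ are related by $\approx$, and the Kullback–Leibler divergence between the two marginals is $O(\epsilon^{1/2})$. By the chain rule, the divergence between the transcripts of any $r$-constrained algorithm is $O(n\epsilon^{1/2})$. By Pinsker's inequality, no fixed budget distinguishes the two models for all $\epsilon$.

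On the other hand, for nonzero $u\in K_1$, the ratio of the two variances of $u^\top X$ tends to $\tau$. For large $\tau$, the total variation distance between the models is eventually above $0.9$. An estimate within $1/4$ of the truth would distinguish them. ∎

The next lemma turns the masked direction into a masked edge.

**Lemma 3.** *Let $(A,D)$ be an $r$-opaque pair on $G-\{i,j\}$. Suppose that each $h\in\{i,j\}$ has a set $N_h$ of neighbors in $G-\{i,j\}$ such that*

*(a) no nonzero vector of $K$ vanishes on $N_h$;*

*(b) some $a_h\in K^\perp$ has support exactly $N_h$.*

*Then $r_{ij}(G)>r$.*

*Proof:* Let $\Theta=\Theta_1$ and $\langle z,z'\rangle_*=z^\top\Theta^{-1}z'$. Since $\Theta^{-1}\approx\widetilde\Sigma_1$, we may compute this inner product using $\widetilde\Sigma_1$, with error $O(\epsilon^{1/4})\|z\|_*\|z'\|_*$.

Scale $a_h$ so that $a_h^\top A^+a_h\le1$, and choose $u\in K_1$ with $u^\top Q^+u=1$. By (a), there is a vector $u_h$ supported on $N_h$ with $\Pi u_h=u$. The block form of $\widetilde\Sigma_1$ gives

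$$\|a_h\|_*^2\le1+o(1),\qquad\|\sqrt\epsilon\,u\|_*^2\to1,\qquad\langle a_h,\sqrt\epsilon\,u\rangle_*\to0,$$

and $\|\sqrt\epsilon\,(u_h-u)\|_*=O(\sqrt\epsilon)$.

Put $b_i=a_i+\sqrt\epsilon\,u_i$ and $b_j^\pm=a_j\pm\sqrt\epsilon\,u_j$. These vectors have squared norms at most $2+o(1)$, and $\langle b_i,b_j^+-b_j^-\rangle_*\to2$. Let $B_\pm=[\,b_i\ \ b_j^\pm\,]$ and $\zeta=\langle b_i,b_j^-\rangle_*$. Define

$$\Lambda=\begin{pmatrix}3&-\zeta\\-\zeta&3\end{pmatrix},\qquad\Omega^\pm=\begin{pmatrix}\Theta&B_\pm\\B_\pm^\top&\Lambda+B_\pm^\top\Theta^{-1}B_\pm\end{pmatrix},$$

where the last two coordinates are $i$ and $j$. Eventually $\Lambda\succeq I/2$, so both matrices are models on $G+ij$.

We have $\Omega^-_{ij}=0$ and $\Omega^+_{ij}\to2$, and the diagonal entries at $i$ and $j$ are at most $5+o(1)$. Thus $ij$ is absent from one model and has strength at least $1/3$ in the other. The remaining edges are the same in both models. Up to $o(1)$, their strengths are at least

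$$\frac{|A_{vw}|}{\sqrt{A_{vv}A_{ww}}}\quad\text{for an edge }vw,\qquad\frac{|a_h(v)|}{\sqrt{5A_{vv}}}\quad\text{for an edge }hv. \tag{5}$$

Here $A_{vv}>0$ for $v\in N_h$, since otherwise $e_v\in K$, contradicting (b). Both models are therefore $\kappa$-nondegenerate for some $\kappa>0$ independent of $\epsilon$.

Under either model, $Y=(X_i,X_j)\sim\mathcal N(0,\Lambda^{-1})$. Given $Y$, the other variables have law $\mathcal N(-\Theta^{-1}B_\pm Y,\Theta^{-1})$. For a set $S$ of at most $r$ other vertices, the divergence between the two laws of $(Y,X_S)$ is consequently

$$2\,\mathbb E[X_j^2]\ \sup_{\operatorname{supp}z\subset S}\frac{\langle z,\sqrt\epsilon\,u_j\rangle_*^2}{\|z\|_*^2}.$$

Replace $u_j$ by $u\in K_1$ and apply Cauchy–Schwarz with (4). This shows that the divergence is $O(\epsilon^{1/2})$. The chain rule finishes the proof as before. ∎

The models in both lemmas have condition number $O(\epsilon^{-3/2})$ and require a budget of order at least $\epsilon^{-1/2}$. Under a bound $\chi$ on the condition number, the cost at these measurement sizes is thus $\Omega(\chi^{1/3})$ as $\chi\to\infty$, with a constant that depends on the graph.

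**Lemma 4.** *Let $H$ be a minor of $G$ with maximum degree at most three. If $H$ has a $2r$-opaque pair, then $G$ has an $r$-opaque pair.*

*Proof:* By the degree bound, $G$ contains a subdivision of $H$. To subdivide an edge $uv$ by a new vertex $w$, add $(z_w-z_u+A_{uv}z_v)^2$ to the form $z^\top Az$. This cancels the $uv$ entry and extends each kernel vector uniquely. Repeat this as needed. Add $z_w^2$ for each unused vertex $w$ of $G$, and extend $D$ by zeros.

On the new kernel, each coordinate is a linear combination of at most two original coordinates. Agreement on $2r$ original coordinates therefore gives agreement on any prescribed $r$ new ones. ∎

## V. The Case of a General Graph: Connection to Graph Minor Theory

We now show that the upper bounds coming from tree decompositions are tight up to a polynomial on every graph.

**Theorem 2.** *There are absolute constants $c,\gamma>0$ such that, for every graph $G$ and every pair $i\neq j$,*

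$$c\,\omega_{ij}(G)^{\gamma}\le r_{ij}(G)\le\omega_{ij}(G),$$

$$c\operatorname{tw}(G)^{1/10}\le r_{\rm law}(G)\le\operatorname{tw}(G)+1.$$

*If $G$ excludes a fixed graph $H_0$ as a minor, then $r_{\rm law}(G)\ge c_{H_0}\operatorname{tw}(G)$ for a constant $c_{H_0}>0$.*

The proof uses three known results.

- **(G1)** [10] Treewidth at least $Cg^{10}$ forces a $g\times g$ grid minor.
- **(G2)** [11] In graphs without an $H_0$ minor, treewidth at least $C_{H_0}g$ forces a $g\times g$ grid minor.
- **(G3)** [12, Theorem 1.3, with two colors] There is a polynomial $f$ such that, for every graph $G'$, vertex sets $V_1,V_2$ and integer $\ell\geq1$, one of the following holds.
  1. $G'$ has a $2\ell\times2\ell$ grid minor in which the first $\ell$ branch sets of the top row meet one of $V_1,V_2$, and the last $\ell$ meet the other.
  2. There is a vertex set $Z$ whose torso has treewidth at most $f(\ell)$, such that each component of $G'-Z$ misses $V_1$ or misses $V_2$.

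The *torso* of $Z$ is $G'[Z]$ with the neighborhood of each component of $G'-Z$ made into a clique.

It remains to build opaque pairs on grids. Large kernels of semidefinite matrices on grid-like graphs were related to treewidth by Colin de Verdière [13]. Hiding the value of a polynomial at a generic point is a cryptographic idea [14].

**Lemma 5.** *For each $m\ge2$, the $(4m+8)\times(4m+8)$ grid has a subgraph $H$ of maximum degree three with an $(m-1)$-opaque pair. Each half of the top row contains $m+1$ "roots" of degree at most two in $H$. Each of these two sets of roots satisfies (a) and (b) of Lemma 3.*

*Proof:* Let $N=2m+2$ and $q=-2$. For $s\ge1$ and $s+t\le N+1$, take variables $x_{s,t}$ with $t\ge0$ and $y_{s,t}$ with $t\ge-1$. Read any other $x_{s,t}$ as zero. Define

$$\begin{aligned}z^\top Az={}&\sum_{s\ge1,\ t\ge0,\ s+t\le N}(x_{s+1,t}-x_{s,t+1}+q^sx_{s,t})^2+\sum_tx_{m+1,t}^2\\&+\frac12\sum_{s,t}(y_{s,t}-x_{s-1,t+1}-2x_{s,t}-q^sx_{s,t+1})^2.\end{aligned}$$

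The term $(s,t)$ of the first sum has cross terms

$$-2x_{s+1,t}x_{s,t+1},\qquad2q^sx_{s+1,t}x_{s,t},\qquad-2q^sx_{s,t}x_{s,t+1}.$$

These cancel against the terms $(s+1,t)$, $(s+1,t-1)$ and $(s,t)$ of the last sum, respectively. This accounts for every product of two distinct $x$ variables in the last sum. The only edges left join $y_{s,t}$ to $x_{s-1,t+1}$, $x_{s,t}$ and $x_{s,t+1}$.

Place $x_{s,t}$ and $y_{s,t}$ in row $s$, in columns $2t+s+1$ and $2t+s+2$. The edges then form a subgraph $H$ of the grid, of maximum degree three. Take $y_{1,0},\dots,y_{1,N-1}$ as roots. The first $m+1$ lie in the left half of the top row and the others in the right half.

On $K$, row $s+1$ of $x$ is obtained from row $s$ by the operator "shift minus $q^s$", and row $m+1$ vanishes. Hence $x_{1,t}=\sum_{e=1}^mc_eq^{et}$, with arbitrary coefficients $c_e$ that determine the whole vector. The roots equal

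$$y_{1,t}=\pi(q^t),\qquad\pi(\xi)=\sum_{e=1}^mc_e(2+q^{e+1})\xi^e.$$

Since $2+q^{e+1}\neq0$, this identifies $K$ with the polynomials $\pi$ of degree at most $m$ with $\pi(0)=0$. Every coordinate is a linear function of the coefficients of $\pi$, with rational weights.

Fix a transcendental $\theta\in\mathbb R$. Since $\deg\pi^2<N$, Lagrange interpolation gives real numbers $L_t$, independent of $\pi$, with

$$\pi(\theta)^2=\sum_{t=0}^{N-1}L_t\,y_{1,t}^2.$$

Let $D$ be this diagonal form, so that $K_0=\{\pi:\pi(\theta)=0\}$. For $|S|\le m-1$, some nonzero $\pi$ with rational coefficients has all its coordinates in $S$ equal to zero. It cannot vanish at $\theta$. Subtracting a multiple of it moves any vector of $K$ into $K_0$ without changing the coordinates in $S$. This proves opacity.

Finally, any $m$ roots determine $\pi$, which gives (a). Any $m+1$ roots therefore satisfy a linear relation with no zero coefficient, which gives (b). ∎

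*Proof of Theorem 2:* We begin with the upper bounds. When $G$ is known, so is the vector $\lambda$ of Lemma 1. Measure the sets $U\cup\{i,j\}$ with $\lambda_U\ne0$, which have size at most $\omega_{ij}$. Define $\epsilon,s,\widehat s$ as in Section III, using only these sets. Then $\sum_U\lambda_U\widehat F(U)$ estimates $\Omega_{ij}$ to within $2p\epsilon s$, and comparing its magnitude with $4p\epsilon\widehat s$ decides whether $\Omega_{ij}=0$.

For the law, substitute the estimates (1) into (2), using an optimal tree decomposition. Since $P_B\preceq\Omega$, we get

$$(1-2p\epsilon)\Omega\preceq\widehat\Omega\preceq(1+2p\epsilon)\Omega.$$

The divergence is $O(p^3\epsilon^2)$, so any accuracy is attainable with a finite budget.

The lower bounds on $r_{\rm law}$ follow from (G1), (G2) and Lemmas 5, 4 and 2.

For the lower bound on $r_{ij}$, fix $r\geq1$, and put $m=2r+1$ and $\ell=2m+4$. Apply (G3) to $G'=G-\{i,j\}$, with $V_1$ and $V_2$ the neighbors of $i$ and $j$.

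In the second case of (G3), add $i$ and $j$ to every bag of an optimal decomposition of the torso. For each component $J$ of $G'-Z$, attach the bag $J\cup N_G(J)$ to a bag containing $N_G(J)$. The new bag contains at most one of $i,j$. Thus $\omega_{ij}\le f(\ell)+3$.

Suppose then that $\omega_{ij}>f(\ell)+3$, so that the first case holds. Consider the graph $H$ of Lemma 5. Each of its branch sets has at most three vertices to be connected, counting a vertex of $V_1$ or $V_2$ in the case of a root. Hence $G'$ contains a subdivision of $H$, together with disjoint, possibly trivial, paths from the roots that meet the subdivision only at their starting points. One set of roots is joined to $V_1$ and the other to $V_2$.

Apply the construction of Lemma 4 to the subdivision, and copy the root values along these paths by adding squared differences. The resulting pair is $r$-opaque, and the ends of the paths satisfy (a) and (b). Lemma 3 gives $r_{ij}>r$. Since $f$ is a polynomial, the stated bound follows. ∎

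Call a class of graphs *learnable at size $r$* if the following holds for each $p$ and $\kappa$. Some $r$-constrained algorithm with a finite budget recovers the graph, with probability at least $2/3$, for every $\kappa$-nondegenerate model whose graph is a $p$-vertex member of the class.

**Corollary 1.** *Let $\mathcal G$ be closed under taking subgraphs, and let $\mathcal G^+$ consist of its members with at most one edge added. Then $\mathcal G^+$ is learnable at some constant size if and only if $\omega$ is bounded on $\mathcal G$. The planar graphs on $p$ vertices are learnable at size $C\sqrt p$, but not at size $c\sqrt p$ for large $p$.*

*Proof:* Adding an edge other than $ij$ raises $\omega_{ij}$ by at most one, since we can put one of its ends outside $\{i,j\}$ in every bag. Theorems 1 and 2 now give the first claim.

Planar graphs have treewidth $O(\sqrt p)$, so Theorem 1 gives the upper bound. For the lower bound, join two adjacent new vertices to the two root sets of Lemma 5. The resulting graph is planar and has $O(m^2)$ vertices, and Lemma 3 applies. ∎

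## VI. Measurements of Linear Size: Connection to Quantum Coding Theory

Grids give thresholds of order $\sqrt p$. Sparse graphs can in fact have thresholds of the largest possible order.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold for all large $p$.*

*(i) Some $p$-vertex graph $G$ of maximum degree three has $r_{\rm law}(G)>cp$. This remains true if only $1/6$-nondegenerate models are allowed.*

*(ii) Some $p$-vertex graph $G$, in which $G-\{i,j\}$ has maximum degree three, has $r_{ij}(G)>cp$. This remains true if only $1/(6\sqrt p)$-nondegenerate models are allowed, and $ij$ is promised to be absent or of strength at least $1/3$.*

*(iii) Every $p$-vertex graph $G$ with maximum degree at most $d$ and edge expansion at least $\alpha>0$ has $r_{\rm law}(G)\ge c_{d,\alpha}\,p/\log p$.*

The edge in (ii) can be tested from $O(p)$ complete samples. If only one vertex is added to a graph of maximum degree three, then $\omega\le6$, and Theorem 1 applies with $r=10$.

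The proof uses quantum LDPC codes of linear distance, first constructed over finite fields by Panteleev and Kalachev [15]. We follow the quantum Tanner construction and distance argument of Leverrier and Zémor [16]. We need real coefficients and a bounded positive number of logical coordinates, so we give a full proof. The first lemma is a real version of the robustness of random tensor codes [17], [18].

The *weight* of a vector is its number of nonzero entries. Let $\beta=1/4000$, and let $\Delta$ be a large even constant.

**Lemma 6.** *Let $C,R\subset\mathbb R^\Delta$ be independent, uniformly random subspaces of dimension $\Delta/2$. Almost surely their nonzero vectors have weight above $\Delta/2$, and the following holds. Suppose that a $\Delta\times\Delta$ array of weight at most $\beta\Delta^2$ equals $u+w$, where the columns of $u$ lie in $C$ and the rows of $w$ lie in $R$. Then, for some $\tau\in C\otimes R$, the nonzero columns of $u-\tau$ and the nonzero rows of $w+\tau$ number at most $\Delta/10$ in total.*

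*Proof:* The first claim holds because all maximal minors of a Gaussian generator matrix are nonzero.

At most $\lfloor\Delta/20\rfloor$ rows of the array have weight above $\Delta/200$, and the same is true of its columns. Delete exactly $\lfloor\Delta/20\rfloor$ rows and as many columns, including all of these. The remaining block $y$ has at most $\Delta/200$ nonzero entries in each row and column. It satisfies $MyM'^\top=0$, where $M$ and $M'$ are parity check matrices of the two punctured codes. Each has $a=\Delta/2-\lfloor\Delta/20\rfloor\ge\Delta/4$ rows. For each fixed choice of deleted lines, the punctured codes are distributed as the kernels of independent Gaussian matrices.

We claim that almost surely no nonzero $y$ has these properties. A matrix of rank $\rho\geq1$ is a rational function of some $\rho$ of its rows and $\rho$ of its columns. The sparse matrices $y$ of rank $\rho$ thus form a semialgebraic set of dimension at most $\rho\Delta/100$.

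Given $y$, the condition $\operatorname{rank}(yM'^\top)=t$ has codimension $(\rho-t)(a-t)$ in $M'$. The equation $MyM'^\top=0$ then has codimension $at$ in $M$. The total is

$$\rho(a-t)+t^2\ge\rho\Delta/64,$$

as one sees by separating the cases $t\le a/2$ and $t>a/2$. This exceeds $\rho\Delta/100$. So the pairs $(M,M')$ that admit such a $y$ form a null set, which proves the claim.

Hence $u=-w$ on the block. The block of $u$ lies in the tensor product of the punctured codes, and so extends to some $\tau\in C\otimes R$. Each undeleted column of $u-\tau$ is a codeword of weight at most $\Delta/20$, and is therefore zero. The same holds for the undeleted rows of $w+\tau$. ∎

**Lemma 7.** *There is a constant $c_0>0$ and an increasing sequence of lengths $N$, with bounded consecutive ratios, for which there are orthogonal subspaces $\mathcal X,\mathcal Z\subset\mathbb R^N$ such that:*

1. *each is spanned by at most $N$ vectors of weight at most $\Delta^2$;*
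2. *$\nu=N-\dim\mathcal X-\dim\mathcal Z$ satisfies $1\le\nu\le4\Delta$;*
3. *every vector of weight at most $c_0N$ in $\mathcal Z^\perp$ lies in $\mathcal X$, and every such vector in $\mathcal X^\perp$ lies in $\mathcal Z$.*

*Proof:* Take $\Delta-1$ to be a large prime congruent to $1$ modulo $4$. For each prime $q\equiv1\pmod{4(\Delta-1)}$, the group $\Gamma=\mathrm{PSL}_2(q)$ has a symmetric generating set $\mathcal A$ of size $\Delta$ such that all but the top eigenvalue of its Cayley graph have magnitude at most $2\sqrt\Delta$ [19]. The orders of these groups have bounded consecutive ratios, by the prime number theorem in progressions.

We use the expander mixing lemma throughout. Suppose a $d$-regular bipartite graph on two copies of $\Gamma$ has second singular value at most $\lambda$. Then at most $d|U||U'|/|\Gamma|+\lambda\sqrt{|U||U'|}$ edges join sets $U$ and $U'$ on opposite sides.

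*Construction.* The coordinates are the $N=|\Gamma|\Delta^2$ *squares* $(g,a,b)\in\Gamma\times\mathcal A\times\mathcal A$. This square has *corners*

$$(g,00),\qquad(ag,10),\qquad(gb,01),\qquad(agb,11).$$

A *column* of type $0$ or $1$ is the set of squares with fixed $(g,b)$ or fixed $(ag,b)$, respectively, indexed by $a$. A *row* of type $0$ or $1$ has fixed $(g,a)$ or fixed $(gb,a)$, respectively, and is indexed by $b$. Rows and columns are called *lines*. The squares of a line share two corners, its *ends*. The squares at a corner of type $st$ form a $\Delta\times\Delta$ array, with columns of type $s$ and rows of type $t$.

Choose codes $C_0,C_1,R_0,R_1\subset\mathbb R^\Delta$ with $(\Delta/2)\times\Delta$ Gaussian generator matrices. All entries are independent, except that $C_0,C_1$ share their first generator $\xi$, and $R_0,R_1$ share their first generator $\xi'$. Almost surely, Lemma 6 holds for each $(C_s,R_t)$ and each $(C_s^\perp,R_t^\perp)$.

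Let $\mathcal C_s\subset\mathbb R^N$ consist of the vectors whose columns of type $s$ all lie in $C_s$. Define $\mathcal R_t$ likewise for rows. Put

$$\mathcal X=(\mathcal C_0\cap\mathcal R_0)+(\mathcal C_1\cap\mathcal R_1),\qquad\mathcal Z=(\mathcal C_0^\perp\cap\mathcal R_1^\perp)+(\mathcal C_1^\perp\cap\mathcal R_0^\perp).$$

These spaces are orthogonal. Each of the four summands is a direct sum of tensor codes over the corners of one type, and has dimension $N/4$. This proves property 1.

*Dimension.* It follows that

$$\nu=\dim(\mathcal C_0\cap\mathcal C_1\cap\mathcal R_0\cap\mathcal R_1)+\dim(\mathcal C_0^\perp\cap\mathcal C_1^\perp\cap\mathcal R_0^\perp\cap\mathcal R_1^\perp).$$

The first space contains the vector $(g,a,b)\mapsto\xi_a\xi'_b$, so $\nu\ge1$. Since $\dim\mathcal C_s=N/2$, the spaces $\mathcal C_0\cap\mathcal C_1$ and $\mathcal C_0^\perp\cap\mathcal C_1^\perp$ have equal dimension. Thus $\nu\le2\dim(\mathcal C_0\cap\mathcal C_1)$.

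The dimension of $\mathcal C_0+\mathcal C_1$ is the rank of a matrix that is polynomial in the generators, so it is almost surely maximal. It therefore suffices to find one pair of codes of dimension $\Delta/2$, sharing a nonzero vector, with $\dim(\mathcal C_0\cap\mathcal C_1)\le2\Delta$.

Fix $\mathcal A'\subset\mathcal A$ of size $\Delta/2$, and $a_0\in\mathcal A\setminus\mathcal A'$. Let $C_0$ consist of the vectors that are constant on $\mathcal A'\cup\{a_0\}$. Let $C_1$ consist of the vectors whose entries outside $\mathcal A'$ all equal the average over $\mathcal A'$. Both have dimension $\Delta/2$ and contain the all-ones vector.

For $x\in\mathcal C_0\cap\mathcal C_1$ and fixed $b$, the function $\phi(g)=x(g,a_0,b)$ determines $x(\cdot,\cdot,b)$. It satisfies

$$\phi(g)=\frac2\Delta\sum_{a\in\mathcal A'}\phi(a^{-1}a_0g).$$

By the maximum principle, $\phi$ is constant on each coset $\Gamma'g$ of the subgroup $\Gamma'$ generated by the elements $a^{-1}a_0$. Each element of $\Gamma'$ has at least $\Delta/2$ neighbors in $a_0\Gamma'$. Mixing gives $|\Gamma'|/|\Gamma|\ge1/2-2/\sqrt\Delta>1/3$. There are thus at most two degrees of freedom for each $b$, which proves property 2.

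*Distance.* Let $x\in\mathcal Z^\perp=(\mathcal C_0+\mathcal R_1)\cap(\mathcal C_1+\mathcal R_0)$ have weight at most $\beta|\Gamma|/(16\Delta)$. Consider quadruples $u_s\in\mathcal C_s$, $w_t\in\mathcal R_t$ with

$$u_0+u_1+w_0+w_1=0,\qquad u_0+w_1\in x+\mathcal X. \tag{6}$$

Call a line *active* if the vector of its own kind and type is nonzero on it. Choose a quadruple with the fewest active lines, and let $L$ be their number. Decomposing $x$ separately at each corner of type $01$, and $-x$ at each corner of type $10$, shows that $L\le4\Delta\operatorname{wt}(x)\le\beta|\Gamma|/4$.

Let $f(v)\le2\Delta$ be the number of active lines ending at a corner $v$. Call $v$ *heavy* if $f(v)>\Delta/10$. At a corner of type $st$, we may move an element of $C_s\otimes R_t$ from $u_s$ to $w_t$. This preserves (6) and changes only the lines ending there. By minimality and Lemma 6, $u_s+w_t$ has weight above $\beta\Delta^2$ at every heavy corner of type $st$.

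At each of these squares, (6) forces a line ending at the opposite corner to be active. The graphs joining opposite corners have degree $\Delta^2$. Their second singular values are at most $4\Delta$, since their adjacency operators are products of a left and a right Cayley operator.

Let $V$ be the set of heavy corners of one type. Let $V'$ be the set of ends of active lines that have the opposite type, so $|V'|\le2L\le\beta|\Gamma|/2$. Mixing gives

$$\beta\Delta^2|V|\le\tfrac12\beta\Delta^2|V|+4\Delta\sqrt{|V||V'|}.$$

Hence $|V|\le64|V'|/(\beta\Delta)^2$. Summing over types, there are at most $128L/(\beta\Delta)^2$ heavy corners. Since $\sum_vf(v)=2L$,

$$\sum_vf(v)^2\le\Big(\frac\Delta5+\frac{512}{\beta^2}\Big)L. \tag{7}$$

Each active line has more than $\Delta/2$ nonzero squares. By (6), each of these squares lies on another active line. We count these incidences in two groups.

- A crossing line shares an end with the given line. Crossing lines therefore account for at most $\sum_vf(v)^2$ incidences.
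- For fixed $b$, the columns of the two types meet according to the Cayley graph, and so do the rows for fixed $a$. By mixing, parallel lines account for at most $(\Delta L/|\Gamma|+2\sqrt\Delta)L$ incidences.

If $L>0$, these bounds and (7) give

$$\frac\Delta2\le\frac\Delta5+\frac{512}{\beta^2}+\frac{\beta\Delta}4+2\sqrt\Delta,$$

which is false for large $\Delta$. So $L=0$ and $x\in\mathcal X$. The same argument, with the dual codes and the two row types exchanged, handles $\mathcal X^\perp$. Take $c_0=\beta/(16\Delta^3)$. ∎

*Proof of Theorem 3:* We first construct a sparse linear system that carries a masked sum of squares. We then turn it into an opaque pair on a graph of maximum degree three.

*Step 1: The system.* Let $\mathcal H=(\mathcal X+\mathcal Z)^\perp$, with basis $h_1,\dots,h_\nu$. Fix an oriented bounded-degree graph on $[N]$ whose edge expansion is at least a constant $\alpha_0>0$. The unknowns are $x,y,\sigma\in\mathbb R^N$ and flows $\phi_1,\dots,\phi_\nu$ on the edges of this graph. The equations are

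$$x\perp\mathcal Z,\qquad y\perp\mathcal X,\qquad\sigma=x+y,$$

$$\operatorname{div}\phi_l(v)=h_l(v)(x_v-y_v)\qquad(l\le\nu,\ v\in[N]).$$

By Lemma 7, there are $O(N)$ unknowns and $O(N)$ equations, each with $O(1)$ terms. The use of flows on an expander to impose a dense constraint is borrowed from the gauging of logical operators [20].

Summing the last equation over $v$ gives $\langle h_l,x-y\rangle=0$. Every solution thus has $x\in h+\mathcal X$ and $y\in h+\mathcal Z$ for one common $h\in\mathcal H$. Consequently

$$\|\sigma\|^2-\|x\|^2-\|y\|^2=2\langle x,y\rangle=2\|h\|^2. \tag{8}$$

The left side is a diagonal form. It is nonnegative on solutions, and it vanishes exactly when $h=0$.

*Step 2: Opacity.* Let $S$ be a set of at most $c_1N$ unknowns, for a small constant $c_1$. For any $h\in\mathcal H$, we construct a solution with this $h$ that vanishes on $S$.

Delete from the expander every edge that carries a flow unknown in $S$. The components with at most $N/2$ vertices have total size at most $2|S|/\alpha_0$, so exactly one larger component remains. Let $S'$ consist of the vertices outside it, together with the indices of the $x,y,\sigma$ unknowns in $S$. For small $c_1$, we have $|S'|\le c_0N$.

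Any vector supported on $S'$ and orthogonal to $\mathcal X$ lies in $\mathcal Z$ by Lemma 7, and is therefore orthogonal to $h$. By duality, $h$ agrees on $S'$ with an element of $\mathcal X$. (This is the cleaning lemma [21].) So some $x\in h+\mathcal X$ vanishes on $S'$, and likewise some $y\in h+\mathcal Z$. Set $\sigma=x+y$.

For each $l$, the demands $h_l(v)(x_v-y_v)$ are supported on the large component and sum to zero. Route them along a spanning tree of that component. This gives the required solution.

Taking $h\neq0$ shows that the form (8) is not identically zero. Subtracting the constructed solution from any solution with the same $h$ gives a solution with $h=0$ and the same values on $S$.

*Step 3: Degree three.* Scale the equations so that all coefficients lie in $[-1,1]$. Compute each term $\theta z$ using new unknowns $z'=z$ and $z''=(2+\theta)z-2z'$. Add up the terms of each equation through partial sums, and set the last sum to zero. There are still $O(N)$ equations. Each now has at most three distinct unknowns, with coefficients of magnitude in $[1,3]$.

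Replace an unknown that occurs in $t$ equations by a path on $t$ vertices, with one leaf attached to each vertex. Assign one leaf to each of these equations. Let $z^\top Az$ be the sum of the squared differences along all these trees, plus the squares of all the equations evaluated on their leaves.

The graph of $A$ has $O(N)$ vertices and maximum degree three. The kernel of $A$ consists of the solutions, copied along the trees. On this kernel, each coordinate is a linear combination of $O(1)$ unknowns of Step 1. Let $D$ represent (8), using one vertex from each relevant tree. By Step 2, $(A,D)$ is $c_2N$-opaque for a constant $c_2>0$.

Choose the largest $N$ for which the graph has at most $p-2$ vertices, so that $N=\Omega(p)$. Pad it with isolated vertices, adding $z_v^2$ to the form for each.

*Step 4: The three claims.* Path vertices have $A_{vv}\le3$. A leaf whose coefficient is $\theta$ has $A_{vv}=1+\theta^2\le10$. Each edge arises from exactly one square. Hence every edge has $|A_{vw}|/\sqrt{A_{vv}A_{ww}}\ge1/\sqrt{30}>1/6$. The models in Lemma 2 converge to $A$, so (i) follows.

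For (ii), join $i$ and $j$ to all tree vertices. Condition (a) of Lemma 3 is immediate. Let $J\le p/2$ be the number of leaves, and put

$$a_i=a_j=J^{-1/2}\sum_{\text{leaves }v}(e_v-e_{\mathrm{parent}(v)}).$$

This vector is nonzero at every tree vertex. By Cauchy–Schwarz, $(a_i^\top z)^2\le z^\top Az$ for all $z$. Thus $a_i\in K^\perp$ and $a_i^\top A^+a_i\le1$. By (5), the edges from the hubs to the tree vertices have strength at least $(50J)^{-1/2}-o(1)\ge1/(5\sqrt p)-o(1)$. Lemma 3 proves (ii).

For (iii), a graph with the stated degree and expansion contains as a minor every graph with at most $c'_{d,\alpha}\,p/\log p$ vertices and edges [22, Theorem 1.1]. Apply Lemmas 4 and 2 to the graph of Step 3 at that size. ∎

The relation $r_{\rm law}=\Theta(\operatorname{tw})$ thus holds for graphs that exclude a fixed minor and for the graphs in Theorem 3(i). It holds up to a logarithmic factor for bounded-degree expanders. We do not know whether it holds for every graph, or whether the exponent $\gamma$ in Theorem 2 can be taken to be one.
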